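\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{A Short Proof of the Local Stability Theorem for Conflicts in the Fluid Model of the Tangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ferraro, King and Shorten on the fluid model of the Tangle with random tip selection, fixed delay and constant arrival rate. The theorem states that static solutions with several conflicting types of transaction are linearly unstable, and that those with one type are linearly stable in the variables of that type. In the first part we eliminate the free tips exactly. Both assertions then follow from one delay equation, whose feedback gain is $1/2$ in the stable case and $3/2$ in the unstable case. No spectral theory is used. The second part treats the absent types, on which the linearization gives no decay. The same equation shows that each single-type static solution is locally asymptotically stable in the nonlinear model, under nonnegative initial data involving all the types.
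\end{abstract}

\section{Introductory remarks}

The Tangle \cite{Popov} is a distributed ledger in which each new transaction approves two unapproved transactions, called {\em tips}. A double spend splits the tips into incompatible {\em types}, and the ledger becomes consistent again only if a single type survives. Ferraro, King and Shorten \cite{FKS} modelled this competition by a system of delay differential equations. Their Theorem~1 says that, at constant arrival rate, a balance between several types is locally unstable, while a single type is locally stable. Our purpose is to prove that theorem by a simpler route.

\subsection{Related work}

The proof in \cite{FKS} expands two nonlinear rates to first order and obtains a coupled system for the tips and the free tips of all types. It substitutes complex exponentials, separates two families of modes, and derives a transcendental equation for each. Stability is then deduced from the location of all the complex roots of one of these equations, by the spectral criterion for delay equations \cite{Driver}. We know of no other proof that covers several types.

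More is known when the model has only one type. King \cite[Lemma~2 and Theorem~6]{King} uses the identity $l(t+h)=x(t)+h$ between tips and free tips to obtain a scalar equation, and proves global exponential convergence by a contraction estimate. The identity is also used in \cite{FPKS}, and the counting argument behind it appears in \cite[Section~IV-C]{Cullen}. Our equation (\ref{free}) is its version for several types. The new step is to eliminate the free tips rather than the tips, which closes the system for any number of types and exposes the sign of the feedback.

The remaining ideas are classical. Instantaneous damping prevails over a weaker delayed feedback, as in Halanay's inequality \cite{Halanay}, and the stability of a positive feedback loop is decided by real exponents \cite{Smith}. We prove the instances that we need, so no cited result is used in the proofs.

The paper makes two contributions.
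\begin{itemize}
\item A proof of \cite[Theorem~1]{FKS} whose only analytic tools are an integrating factor and the intermediate value theorem.
\item A proof of local nonlinear stability of the single-type solutions, for nonnegative data. It covers perturbations by absent types, which the proof in \cite{FKS} sets aside.
\end{itemize}

\subsection{Organization}

Section~\ref{Sec: Model} recalls the model and proves the theorem of \cite{FKS}. Section~\ref{Sec: Absent}, which is not needed for that proof, deals with the absent types. Section~\ref{Sec: Conclusions} concludes.

\section{The mathematics of conflicts on the Tangle}
\label{Sec: Model}

\subsection{Fluid model}

Fix a number of types $d\ge1$ and a delay $h>0$, and let the arrival rate be $1$. For each type $i$ the variables are
\begin{itemize}
\item[1)] $l_i(t)$, the amount of tips;
\item[2)] $x_i(t)$, the amount of free tips, not yet selected for approval;
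\item[3)] $w_i(t)=l_i(t)-x_i(t)$, the amount of pending tips.
\end{itemize}
Under random tip selection, transactions of type $i$ are created at rate $p_i$ and free tips of type $i$ are selected at rate $u_i$, where
\[
p_i=\frac{l_i^2}{\Sigma},\qquad u_i=\frac{2x_il_i}{\Sigma},\qquad \Sigma=\sum_{j=1}^d l_j^2 .
\]
The fluid model of \cite{FKS} is
\begin{align}
\dot x_i(t)&=p_i(t-h)-u_i(t), \label{DDEx}\\
\dot l_i(t)&=p_i(t-h)-u_i(t-h), \label{DDEl}\\
l_i(t)-x_i(t)&=\int_{t-h}^t u_i(s)\,ds. \label{DDEw}
\end{align}
A solution is continuous on $[0,\infty)$, has $\Sigma>0$, and satisfies these equations for $t\ge h$. Its values on $[0,h]$ are the initial data.

The rates $p_i,u_i$ are homogeneous of degree zero. Replacing $(l,x,w)(t)$ by $h^{-1}(l,x,w)(ht)$ therefore reduces the delay to $1$, and {\em we take $h=1$ in all proofs}.

\subsection{Stability of conflicts in the fluid model}

Consider a static solution, and let $S$ be the set of types with $l_i\ne0$. The {\em linearized system} is obtained from (\ref{DDEx})--(\ref{DDEw}) by replacing $l_i,x_i,w_i,p_i,u_i$ with their first-order variations $\theta_i,\xi_i,\eta_i,\pi_i,\nu_i$. Put
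\[
N(t)=\max_{i\in S}\,\max\{|\theta_i(t)|,|\xi_i(t)|,|\eta_i(t)|\}.
\]
The static solution is {\em locally stable} if $N(t)\to0$ for every solution of the linearized system. It is {\em locally unstable} if $N(t)\to\infty$ for some solution.

\begin{theorem}[Ferraro, King and Shorten \cite{FKS}]\label{thm1}
Let $d\ge1$ and $h>0$, and let $S\subset\{1,\dots,d\}$ have $k\ge1$ elements. Then
\begin{equation}\label{static}
l_i^{(0)}=2x_i^{(0)}=2w_i^{(0)}=
\begin{cases} 2h/k & i\in S\\ 0 & i\notin S\end{cases}
\end{equation}
is a static solution of (\ref{DDEx})--(\ref{DDEw}). It is locally stable if $k=1$ and locally unstable if $k>1$.
\end{theorem}

{\em Remark:} the restriction to $i\in S$ is not written in the definition of stability in \cite{FKS}, but it is made in the proof there, and it is unavoidable. For $j\notin S$ we have $\pi_j=\nu_j=0$. Hence taking $\theta_j=\xi_j$ constant, with all other components zero, gives a solution of the linearized system that does not decay. Theorem~\ref{thm2} shows that in the nonlinear model the absent types do decay.

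{\em Proof:} integrating (\ref{DDEl}) over $[t,t+1]$ gives
\[
l_i(t+1)-l_i(t)=\int_{t-1}^t(p_i-u_i)\,ds .
\]
Thus, given (\ref{DDEl}), the relation (\ref{DDEw}) is equivalent to
\begin{equation}\label{free}
x_i(t)=l_i(t+1)-\int_{t-1}^t p_i\,ds .
\end{equation}
Equation (\ref{DDEx}) is redundant, being (\ref{DDEl}) minus the derivative of (\ref{DDEw}). Now put $r_i=2l_i/\Sigma$, so that
\begin{equation}\label{factor}
p_i-u_i=r_i\left(\tfrac12 l_i-x_i\right).
\end{equation}
By (\ref{free}) and (\ref{factor}), equation (\ref{DDEl}) becomes, for $t\ge1$,
\begin{equation}\label{closed}
\dot l_i(t+1)=r_i(t)\Big[\tfrac12 l_i(t)+\int_{t-1}^t p_i\,ds-l_i(t+1)\Big].
\end{equation}

{\em Static solution.} At (\ref{static}) we have $\Sigma=4/k$. Hence $p_i=u_i=1/k$ and $r_i=1$ for $i\in S$, while $p_i=u_i=0$ for $i\notin S$. So (\ref{DDEx})--(\ref{DDEw}) hold.

{\em Linearization.} The last factor in (\ref{factor}) vanishes at (\ref{static}), so $\pi_i-\nu_i=\frac12\theta_i-\xi_i$ for $i\in S$. The steps leading to (\ref{free}) are linear, and apply equally to the variations. For $i\in S$ the linearized equations therefore take the form
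\begin{gather}
\dot\theta_i(t+1)+\theta_i(t+1)=\tfrac12\theta_i(t)+\int_{t-1}^t\pi_i\,ds, \label{lin}\\
\xi_i(t)=\theta_i(t+1)-\int_{t-1}^t\pi_i\,ds,\qquad \eta_i=\theta_i-\xi_i. \label{rest}
\end{gather}
Every solution satisfies these for $t\ge1$. The steps are reversible, so functions which satisfy them for all real $t$, and vanish for $i\notin S$, solve the linearized system.

{\em The case $k=1$.} Say $S=\{1\}$. Since $1-p_1=\sum_{j\ne1}l_j^2/\Sigma$ is of second order, $\pi_1=0$. An integrating factor turns (\ref{lin}) into
\[
\theta_1(t+1)=e^{1-t}\theta_1(2)+\frac12\int_1^t e^{s-t}\theta_1(s)\,ds,\quad t\ge1.
\]
By this formula a bound $|\theta_1|\le M$ on $[0,n]$, with $n\ge2$, extends to $[0,n+1]$. So $m=\limsup_{t\to\infty}|\theta_1(t)|$ is finite, and the same formula gives $m\le m/2$. Hence $\theta_1\to0$, and $\xi_1,\eta_1\to0$ by (\ref{rest}).

{\em The case $k>1$.} Say $1,2\in S$. Take $\theta_1=-\theta_2=e^{zt}$ with $z$ real, and all other $\theta_i$ zero. This leaves $\Sigma$ unchanged to first order, so $\pi_i=r_i\theta_i=\theta_i$ for $i\in S$. Equation (\ref{lin}) then holds provided that
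\begin{equation}\label{root}
(1+z)e^{z}=\frac12+\int_0^1e^{-zs}\,ds .
\end{equation}
The left side is the smaller at $z=0$, as $1<3/2$, and the larger at $z=1$, as $2e>3/2$. So there is a root $z>0$. With $\xi_i,\eta_i$ defined by (\ref{rest}) for $i\in S$, and zero otherwise, we obtain a solution with $N(t)\ge e^{zt}\to\infty$. \hfill$\square$

\subsection{Summary of results}

The theorem comes down to comparing the two sides of (\ref{lin}). The damping on the left has coefficient $1$. The feedback on the right has total weight $1/2$ when there is one type, and $3/2$ for a transfer of tips between two types.

The growing solution is the one found in \cite{FKS}: multiplying (\ref{root}) by $z$ gives the equation used there. That multiplication adds a root at $z=0$, which the present proof never meets. The expansion of $u_i$, the coupled system, the complex roots and the spectral criterion are not needed either.

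\section{The absent types}
\label{Sec: Absent}

We now let the perturbation introduce types outside $S$. Their rates $r_i$ vanish at the static solution, so we work with (\ref{closed}) itself. The argument is the one just given for $k=1$, with $3/4$ in place of $1/2$. Distances are measured in the maximum norm $\|\cdot\|$.

\begin{theorem}\label{thm2}
Let $d\ge1$, $h>0$ and $k=1$. For every $\epsilon>0$ there is $\delta>0$ with the following property. A solution of (\ref{DDEx})--(\ref{DDEw}) whose initial data are nonnegative and within $\delta$ of (\ref{static}) stays within $\epsilon$ of (\ref{static}), and converges to it as $t\to\infty$.
\end{theorem}

{\em Proof:} we first check that $r_i\ge0$. Equation (\ref{DDEx}) reads $\dot x_i+r_ix_i=p_i(t-1)\ge0$, so $x_i$ stays nonnegative. Then $l_i\ge0$ on $[2,\infty)$ by (\ref{free}). On $[1,2]$, equations (\ref{DDEl}) and (\ref{DDEw}) give
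\[
l_i(t)=x_i(1)+\int_0^{t-1}p_i\,ds+\int_{t-1}^1u_i\,ds\ge0 .
\]

Let $S=\{1\}$ and $y=l-l^{(0)}$. By (\ref{DDEl}), $y$ is small on $[0,2]$ when $\delta$ is small. By (\ref{free}), $x$ and $w$ stay near their static values if $l$ does, and converge to them if $l$ does. It is therefore enough to show that a bound $\|y\|\le\epsilon\le1/(4d)$ on $[0,2]$ persists for all time and forces $y\to0$.

Since $p_i^{(0)}=l_i^{(0)}/2$, equation (\ref{closed}) reads
\begin{gather}
\dot y_i(t+1)=r_i(t)\,[f_i(t)-y_i(t+1)], \label{relax}\\
f_i(t)=\tfrac12y_i(t)+\int_{t-1}^t\big(p_i-p_i^{(0)}\big)\,ds. \nonumber
\end{gather}
Wherever $\|y\|\le\epsilon$ we have $\Sigma\ge1$, and so
\[
|p_i-p_i^{(0)}|\le1-p_1\le d\,\|y\|^2\le\tfrac14\|y\| .
\]
Hence, if $\|y\|\le\epsilon$ on $[t-1,t]$, then
\begin{equation}\label{gain}
|f_i(t)|\le\tfrac34\max_{[t-1,t]}\|y\| .
\end{equation}
Put $E_i(s,t)=\exp(-\int_s^t r_i)$. For $t\ge T\ge1$, solving (\ref{relax}) gives
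\begin{multline}\label{average}
y_i(t+1)=E_i(T,t)\,y_i(T+1)\\ +\int_T^tE_i(s,t)\,r_i(s)f_i(s)\,ds .
\end{multline}
The weights on the right are nonnegative and have total mass $1$. Taking $T=1$ and using (\ref{gain}), we see that the bound $\|y\|\le\epsilon$ on $[0,n]$, with $n\ge2$, extends to $[0,n+1]$. So it holds for all time.

Let $m=\limsup_{t\to\infty}\|y(t)\|$ and fix $i$. If $\int_1^\infty r_i=\infty$, then $E_i(T,t)\to0$ for every $T$, and (\ref{gain}) and (\ref{average}) give $\limsup|y_i|\le\frac34m$. Otherwise $l_i=r_i\Sigma/2$ is integrable, because $\Sigma$ is bounded. Its derivative is bounded by (\ref{relax}), so $l_i\to0$. As $l_1\ge1$, this forces $i\ne1$, and so $y_i=l_i\to0$. Altogether $m\le\frac34m$, that is, $m=0$. \hfill$\square$

\section{Conclusions and Future Work}
\label{Sec: Conclusions}

Eliminating the free tips reduces the fluid model at constant arrival rate to the closed equation (\ref{closed}). Its linearization gives both halves of the theorem of \cite{FKS}. The equation itself gives nonlinear stability of the single-type solutions under small nonnegative perturbations of all the types. These results are local, and for $k>1$ the instability is that of the linearized system, as in \cite{FKS}. We have not addressed the global convergence conjectured there, for which (\ref{closed}) may be a useful starting point.

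\end{document}
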